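# Direct and Inverse Theorems for $L^p$ Simultaneous Approximation by Neural Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast an individual function of several variables and its derivatives up to order $m$ can be approximated in $L^p$ by networks with one hidden layer and unrestricted weights. For activation functions whose $m$-th derivative is rational, such as the arctangent when $m\ge1$, we prove a Bernstein inequality and an inverse theorem for all $1<p\le\infty$. The index in the inverse theorem is best possible for every finite $p>1$. Together with a constructive direct theorem, this determines the approximation exponent of every function for $1<p<\infty$. For $p=2$ it gives a necessary and sufficient condition for every power rate, with no logarithmic loss and no saturation.

**Key words:** neural network; simultaneous approximation; inverse theorem; Bernstein inequality; ridgelet; Hankel form

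## 1 Introduction

A network with one hidden layer, $N$ units and activation function $\varphi$ is a function

$$F(x)=\sum_{i=1}^N c_i\varphi(w_i\cdot x+\theta_i),\qquad x\in\mathbb R^s. \tag{1.1}$$

We denote the set of these functions by $\mathcal N_N$. Throughout, $s\ge2$, and the parameters $c_i,\theta_i\in\mathbb R$, $w_i\in\mathbb R^s$ are arbitrary. Density of such networks was established in Refs.[1,2], and with derivatives in Ref.[3]. For a compact set $S$ and an integer $m\ge0$, the quantitative question concerns

$$E_N(f;S)=\inf_{F\in\mathcal N_N}\sum_{|\nu|\le m}\|D^\nu(f-F)\|_{L^p(S)} .$$

Cao, Li and Xu[4] considered functions defined near $S$ with an $m$-th derivative in $Lip(\alpha)$, and stated the error bound $n^{-\alpha/2}$ with $(n+1)(n-m+1)$ units. That count omits the sum over directions in their construction. Taken literally, it contradicts Maiorov's lower bound[5] when $s\ge6$. For smooth activations, Mhaskar's method[6] gives the rate $N^{-\alpha/s}$; Ref.[7] contains a recent version in Sobolev norms. For the logistic function and $m=0$, this is the worst-case rate up to a logarithm[8]. These results give sufficient conditions only, and many functions are approximated much faster than their smoothness predicts.

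In one variable, matching inverse theorems for rational approximation are due to Peller[9], Semmes[10] and Pekarskii[11]. DeVore, Hanin and Petrova[12] observed that none was known for networks in several variables, and asked for inverse inequalities. The recent inverse theorems of Refs.[13–15] concern ReLU$^k$ networks with prescribed inner parameters or controlled coefficients. Candès[16] introduced the ridgelet transform and the associated spaces used below. He obtained $L^2$ rates for ridgelet sums and compared them with networks whose coefficients are restricted. Related spaces appear in Ref.[17].

This paper replaces the one-sided estimate of Ref.[4] by direct and inverse theorems for individual functions (Theorem 4.1). We assume that $\varphi\in C^\infty(\mathbb R)$ is not a polynomial, and use two conditions.

**(D)** For some $k_0$ and all $i\ge0$, $|\varphi^{(k_0+i)}(t)|\le C_i(1+|t|)^{-2-i}$.

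**(R)** $\varphi^{(m)}$ is a rational function.

Condition (R) implies (D). It holds for $\arctan t$ when $m\ge1$ and for $1/(1+t^2)$ for all $m$; both activations are admitted in Ref.[4]. The direct theorem needs only (D), which also covers the logistic, tanh, softplus and GELU functions. We claim no inverse theorem for these four.

The main new step is the Bernstein inequality of Section 3. Finite-rank Hankel forms and their nearly diagonal submatrices are ideas from Refs.[9,10,18]. We bring them to networks through the moment conditions for the Radon transform[19]. Section 2 combines ridgelet expansions[16], cubature in the directions[20] and Maurey's sampling argument (see Ref.[21]).

## 2 Simultaneous Approximation by Ridgelet Expansions

Let $p'$ be the exponent conjugate to $p$, and put

$$p^*=\max(p,p'),\qquad p_*=\min(p,2).$$

We write $B_R$ for the closed ball of radius $R$ about the origin, and $\mathbb S$ for the unit sphere with probability measure $d\omega$. The letter $A$ denotes an arbitrarily large exponent. Constants $C,c$ may depend on $A$ and other fixed data, but never on $N$ or the parameters in (1.1). Lorentz spaces are denoted by $L^{\tau,q}$ and $\ell^{\tau,q}$.

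Fix a real even Schwartz function $\psi$ such that $\hat\psi\ge0$ is supported in $1/2\le|\rho|\le2$ and $\sum_{j\in\mathbb Z}\hat\psi(2^{-j}\rho)^2=1$ for $\rho\neq0$. For $h$ supported in $B_R$, $j\ge0$, $\omega\in\mathbb S$ and $b\in\mathbb R$, set

$$Wh(j,\omega,b)=2^{j/p'}\!\int h(x)\psi(2^j(\omega\cdot x-b))\,dx=\frac{2^{-j/p}}{2\pi}\int\hat\psi(2^{-j}\rho)\hat h(\rho\omega)e^{i\rho b}d\rho . \tag{2.1}$$

Norms of $Wh$ refer to the measure $\mu$ that equals $2^{js}d\omega\,db$ on level $j$. Thus $\|Wh\|_\tau$ measures the Besov smoothness $B^{s/\tau-1/p}_{\tau,\tau}$ of the Radon transform $\mathcal Rh(\omega,\cdot)$, averaged over directions. We have

$$\|Wh\|_{p^*}\le C\|h\|_p,\qquad1\le p\le\infty. \tag{2.2}$$

This is immediate for $p=1,\infty$ and follows from Plancherel's theorem for $p=2$. Stein's interpolation theorem[22], applied with the factors $2^{jz}$, gives the other cases.

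Fix smooth functions $a_0,\Theta$ on $[-R,R]$ with $\Theta'\ne0$. An *atom with label* $(j,\omega,b)$ is a function $\Psi(x)=a_0(t)\kappa(\Theta(t))$, $t=\omega\cdot x$, where $\kappa$ has derivatives and primitives $\kappa^{(i)}$, $i\in\mathbb Z$, such that

$$|\kappa^{(i)}(\Theta(t))|\le C_{i,A}\,2^{j(i+1/p)}(1+2^j|t-b|)^{-A}.$$

**Lemma 2.1.** Let $\chi$ be smooth and supported in $B_R$, and let $\Psi$ be such an atom. With $\Delta=\min_\pm(|\omega\mp\omega'|+|b\mp b'|)$,

$$|W(\chi\Psi)(j',\omega',b')|\le C2^{-A|j-j'|}(1+2^j\Delta)^{-A}.$$

**Proof.** Since $\psi$ is even, we may assume $\omega\cdot\omega'\ge0$. Hölder's inequality bounds the left side by $C$. Integrating by parts in the direction of the finer of the two ridge functions, and using its primitives, gives the bound $C2^{-A|j-j'|}$.

There is a unit vector $e\perp\omega$ with $e\cdot\omega'\ge|\omega-\omega'|/\sqrt2$. Since $\Psi$ is constant along $e$, integration by parts along $e$ gives the bound $C(2^{j'}|\omega-\omega'|)^{-A}$.

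If $|b-b'|>2R|\omega-\omega'|$, then $|\omega\cdot x-b|+|\omega'\cdot x-b'|\ge|b-b'|/2$ on $B_R$. This gives the bound $C(2^{\min(j,j')}|b-b'|)^{-A}$. A geometric mean of these estimates proves the lemma. ∎

Suppose that the labels $I=(j,\omega,b)$ are $c2^{-j}$-separated on each level, and that $\psi_1$ is a Schwartz function with spectrum in $1/2\le|\rho|\le2$. Then

$$\Big\|\sum_Ic_I2^{j/p}\psi_1(2^j(\omega\cdot x-b))\Big\|_{L^p(B_R)}\le C\|c\|_{\ell^p},\qquad1\le p\le2. \tag{2.3}$$

For $p=1$ this is the triangle inequality. For $p=2$ it follows from Schur's test and the proof of Lemma 2.1 with $\psi_1(\pm\,\cdot)$ in place of $\psi$. Interpolation gives the rest.

**Lemma 2.2.** Assume (D).

(a) If $f$ is smooth near $S$, then $E_N(f;S)=O(N^{-A})$.

(b) A real $\psi_1$ as above can be approximated in $W^{m,p}(T)$ by $M$ units with error $CM^{-A}$, where $C$ does not depend on the bounded interval $T$.

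**Proof.** (a) Choose $\theta$ with $\varphi^{(|\nu|)}(\theta)\ne0$. Then $x^\nu$ is a multiple of $D_w^\nu\varphi(w\cdot x+\theta)|_{w=0}$. Taking difference quotients, we see that every polynomial of degree $n$ is a $C^m(S)$-limit of networks with $(n+1)^{2s}$ units. Now approximate $f$ by polynomials.

(b) Let $\phi=\varphi^{(k_0)}\ne0$. Since $t^i\phi^{(i)}\in L^1$ for every $i$, the function $\hat\phi$ is smooth away from the origin. It does not vanish on some pair of intervals $\pm T_0$. By a partition of unity in frequency, $\psi_1$ is a finite sum of convolutions $k*\phi(\lambda\,\cdot)$ with real Schwartz functions $k$.

Replace each convolution by its Riemann sum with step $\delta$, keeping the nodes in $[-1/\delta,1/\delta]$. By the Euler–Maclaurin formula and Young's inequality, the error in $W^{m,p}(\mathbb R)$ is $O(\delta^A)$. There are $O(\delta^{-2})$ terms, and each is a $C^m(T)$-limit of networks with $k_0+1$ units. ∎

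For a family $h=(h_\nu)_{|\nu|=m}$ of real functions, define $Jh=\sum_{j\ge0}f_j$ by

$$\hat f_j(\xi)=\hat\psi(2^{-j}|\xi|)^2\sum_{|\nu|=m}\frac{m!}{\nu!}\frac{(-i\xi)^\nu}{|\xi|^{2m}}\hat h_\nu(\xi).$$

By Mikhlin's theorem, $J$ is bounded from $L^p$ to $W^{m,p}$ for $1<p<\infty$.

**Theorem 2.3.** Assume (D). Let $1<p<\infty$, $0<q\le\infty$ and $\gamma>0$, with $\gamma>1/2$ if $p>2$. Put $1/\tau=\gamma+1/p_*$. If the $h_\nu$ are supported in $B_R$, then

$$\big\|\big(N^{\gamma-1/q}E_N(Jh;B_R)\big)_N\big\|_{\ell^q}\le C\sum_\nu\big(\|h_\nu\|_p+\|Wh_\nu\|_{\tau,q}\big).$$

**Proof.** *Step 1: a discrete expansion.* Let $\hat\psi_1(\rho)=|\rho|^{s-1}(i\rho)^{-m}\hat\psi(\rho)$, and put

$$u=\sum_\nu\frac{m!}{\nu!}\,\omega^\nu Wh_\nu,\qquad\Psi_{j,\omega,b}(x)=2^{j(1/p-m)}\psi_1(2^j(\omega\cdot x-b)).$$

Fourier inversion in polar coordinates gives

$$f_j=c_s2^{js}\int_{\mathbb S}\int_{\mathbb R}u(j,\omega,b)\Psi_{j,\omega,b}\,db\,d\omega .$$

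As a function of $b$, the integrand has spectrum in $[-2^{j+2},2^{j+2}]$. Hence the inner integral equals its Riemann sum on any translate of $2^{-j}\mathbb Z$.

As a function of $\omega$, the inner integral multiplied by $2^{js}$ is a superposition of functions $\omega^\nu e^{i\rho\omega\cdot(x-y)}$, with $|\rho|\le2^{j+1}$, $|y|\le R$ and total mass at most $C2^{js}\|h\|_p$. For complex $x$ with $|x|\le2R$, these functions are within $e^{-2^j}$ of polynomials in $\omega$ of degree $C2^j$. There is a cubature formula exact for this degree, with $c2^{-j}$-separated nodes and positive weights at most $C2^{-j(s-1)}$ (Ref.[23], Chapter 6). Therefore, on $B_R$,

$$Jh=f_*+f_\circ,\qquad f_\circ=\sum_Ic_I\Psi_I,\qquad|c_I|\le C|u(I)|,$$

where $f_*$ is holomorphic and bounded by $C\|h\|_p$ for $|x|<2R$. The proof of Lemma 2.2(a) gives $E_N(f_*;B_R)\le r_N:=CN^{-A}\|h\|_p$.

Let $v=p$ if $p\le2$, and $v=1$ if $p>2$. Then $\tau<v$. Fix $0<\sigma<\min(\tau,1)$ and put $\Phi(z)=\min(z^v,z^\sigma)$. Rotate the nodes and translate the lattices uniformly at random. Taking expectations shows that, for each $\varepsilon>0$, some choice satisfies

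$$\sum_I\Phi(|c_I|/\varepsilon)\le CZ(\varepsilon),\qquad Z(\varepsilon):=\int\Phi(|u|/\varepsilon)\,d\mu .$$

*Step 2: selecting the units.* By Lemma 2.2(b), scaling and telescoping,

$$\Psi_I=\sum_{i\ge0}g_{I,i},\qquad g_{I,i}\in\mathcal N_{2^{i+1}},\qquad\|g_{I,i}\|_{W^{m,p}(B_R)}\le C2^{-i(1/\sigma-1/p_*)}.$$

If $p\le2$, first discard all $I$ with $|c_I|\le\varepsilon$. By (2.3), the $p$-th power of the resulting error is at most $C\varepsilon^pZ(\varepsilon)$.

Keep each remaining nonzero term $c_Ig_{I,i}$ independently with probability $\pi_{I,i}=\min(1,2^{-i/\sigma}|c_I|/\varepsilon)$, and divide it by $\pi_{I,i}$ if it is kept. The expected number of units is at most $2\sum2^i\pi_{I,i}\le CZ(\varepsilon)$. The errors are independent with mean zero, and $L^p$ has type $p_*$. So the expected $p_*$-th power of the norm of their sum is at most

$$C\sum_{\pi_{I,i}<1}\pi_{I,i}^{1-p_*}\|c_Ig_{I,i}\|^{p_*}\le C\varepsilon^{p_*}\sum2^i\pi_{I,i}\le C\varepsilon^{p_*}Z(\varepsilon).$$

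It follows that $E_{2N}(Jh;B_R)\le r_N+\varepsilon N^{1/p_*}$ whenever $N\ge CZ(\varepsilon)$. In other words, the sequence $a_N=N^{-1/p_*}(E_{2N}-r_N)_+$ has at most $CZ(\varepsilon)$ terms exceeding $\varepsilon$.

Put $d_k=2^{k\tau}\mu\{|u|>2^k\}$. Then

$$2^{k\tau}Z(2^k)\le C\sum_{i\in\mathbb Z}\Phi(2^i)2^{-i\tau}d_{k+i},$$

and $\Phi(2^i)2^{-i\tau}$ decays geometrically in both directions. Taking $\ell^{q/\tau}$ quasi-norms gives $\|a\|_{\ell^{\tau,q}}\le C\|u\|_{\tau,q}$. Since $N^{-1/p_*}E_{2N}$ is decreasing and $E_1\le C\|h\|_p$, the theorem follows. ∎

## 3 A Hankel Form Defined on the Ball

We now show that the width of a network controls its ridgelet transform, however large the weights are and however strongly the units cancel.

**Theorem 3.1.** Let $1<p\le\infty$ and $0<\sigma\le1$, and let $\chi$ be smooth with support in the interior of a compact set $S$. Let $F(x)=\sum_{i=1}^Ng_i(\omega_i\cdot x)$, where $\omega_i\in\mathbb S$ and the $g_i$ are rational functions of degree at most $d$ without real poles. Then

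$$\|W(\chi F)\|_\sigma\le CN^{1/\sigma-1/p^*}\|F\|_{L^p(S)},$$

where $C$ depends only on $s,d,p,\sigma,\psi,\chi$ and $S$.

**Proof.** Translations preserve the distribution of $Wh$. A dilation by a power of $2$ shifts the levels, and any fixed number of levels is controlled by $\|h\|_1$. By a partition of unity we may thus assume that $S=B_1$ and that $\chi$ is supported in $|x|<\varepsilon_0:=2^{-259}$. All norms of $F$ below are taken on $B_1$.

We also replace each term $g_i(\omega_i\cdot x)$ by the two terms with data $(g_i/2,\omega_i)$ and $(g_i(-\,\cdot)/2,-\omega_i)$. This leaves $F$ unchanged.

*Step 1: a linear functional.* Let $X=\mathbb S\times(\mathbb R/2\pi\mathbb Z)$, with its probability measure $dy$, and let $a=s+2$. For $P\in C^\infty(X)$ put

$$H_P(\omega,t)=(1-t^2)^{a-1/2}\big[P(\omega,\arccos t)+P(\omega,-\arccos t)\big],\qquad|t|<1,$$

and $H_P=0$ for $|t|\ge1$. Each derivative $\partial_t=-(\sin\theta)^{-1}\partial_\theta$ costs at most two powers of $\sin\theta$. Hence $H_P(\omega,\cdot)\in C^{s+1}(\mathbb R)$ and

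$$|\partial_t^iH_P(\omega,\cos\theta)|\le C\sum_{l\le i}\sum_\pm|\partial_\theta^lP(\omega,\pm\theta)|,\qquad i\le s+1. \tag{3.1}$$

Define $\Psi_P$ by $\hat\Psi_P(\rho\omega)=\frac12[\hat H_P(\omega,\rho)+\hat H_P(-\omega,-\rho)]$. Equivalently,

$$\Psi_P(x)=c_s\int_{\mathbb S}(|D_t|^{s-1}H_P)(\omega,\omega\cdot x)\,d\omega. \tag{3.2}$$

Set $\Lambda(P)=\int_{B_1}F\Psi_P\,dx$. This makes sense for every $F\in L^1(B_1)$. From (3.1), Plancherel's theorem and interpolation between Sobolev spaces of integer order,

$$|\Lambda(P)|\le C\|F\|_1\sup_\omega\|P(\omega,\cdot)\|_{C^{s+1}},\qquad|\Lambda(P)|^2\le C\|F\|_2^2\int\|P(\omega,\cdot)\|_{H^{(s-1)/2}}^2d\omega. \tag{3.3}$$

*Step 2: finite rank.* Let $Y$ be a polynomial of degree at most $k-2a$. We claim that

$$\Lambda(Ye^{ik\theta})=\sum_iY(\omega_i)G_i(k),\qquad G_i(k)=\int_{-\pi}^\pi g_i(\cos\theta)\sin^{2a}\theta\cos k\theta\,d\theta. \tag{3.4}$$

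It suffices to treat a homogeneous harmonic $Y$ of degree $l\le k-2a$. For $P=Ye^{ik\theta}$ we have $H_P=Y(\omega)h(t)$, where $h=2(1-t^2)^{a-1/2}T_k(t)$ and $T_k$ is the Chebyshev polynomial. If $k-l$ is odd, both sides of (3.4) vanish by symmetry.

Suppose that $k-l$ is even. Since $h$ is orthogonal to all polynomials of degree less than $l$, we have $h=h_1^{(l)}$ with $h_1$ even and supported in $[-1,1]$. Therefore

$$\hat\Psi_P(\xi)=i^lY(\xi)\hat h_1\big(\sqrt{\xi\cdot\xi}\big).$$

This function is entire, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, $\Psi_P$ is supported in $B_1$. The Fourier slice theorem gives $\mathcal R\Psi_P=H_P$. Hence $\Lambda(P)=\sum_iY(\omega_i)\int g_ih\,dt$, which is (3.4).

The numbers $G_i(k)$ are Fourier coefficients of a rational function of $e^{i\theta}$ of bounded degree. By Kronecker's theorem, the matrix $(G_i(k+k'))_{k,k'\ge1}$ has bounded rank. Let $\mathcal P$ be the span of all $Ye^{ik\theta}$ with $\deg Y\le k-a$. By (3.4),

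$$\text{the form }(P,Q)\mapsto\Lambda(PQ)\text{ on }\mathcal P\times\mathcal P\text{ has rank at most }n:=C_0N, \tag{3.5}$$

where the integer $C_0$ depends only on $s$ and $d$.

*Step 3: localized kernels.* For each $L\ge1$ there is a zonal polynomial $Z_L(\eta\cdot\omega)$ of degree at most $2L$ that reproduces polynomials of degree $L$ on $\mathbb S$ and satisfies

$$Z_L(1)\ge cL^{s-1},\qquad|Z_L(\eta\cdot\omega)|\le CL^{s-1}(1+L|\eta-\omega|)^{-A}$$

(Ref.[23], Section 2.6). Choose nonzero, nonnegative $\zeta_1,\zeta_2,\zeta_3\in C_c^\infty(0,\infty)$ such that:

- $\zeta_1=1$ on $[1/4,2]$, with support in $[1/8,4]$;
- $\zeta_2$ has support in $[1/8,1/4]$;
- $\zeta_3=1$ on $[1/8,8]$.

Write $\zeta^{[j]}(\theta)=\sum_k\zeta(2^{-j}k)e^{ik\theta}$. For $j\ge j_0$, $L=2^{j-7}$ and $y=(\eta,\vartheta)\in X$, define functions of $(\omega,\theta)$ by

$$P_{j,y}=2^{-js}Z_{3L}(\eta\cdot\omega)\zeta_1^{[j]}(\theta-\vartheta),\qquad Q_{j,y}=\frac{Z_L(\eta\cdot\omega)\,\zeta_2^{[j]}(\theta-\vartheta)}{Z_L(1)\,\zeta_2^{[j]}(0)},$$

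$$V_{j,y}=2^{-js}Z_{2^j}(\eta\cdot\omega)\zeta_3^{[j]}(\theta-\vartheta).$$

If the constant $j_0$ is large, then $P_{j,y},Q_{j,y}\in\mathcal P$. All three kernels are bounded by $C(1+2^j\operatorname{dist}(y,\cdot))^{-A}$.

If $T$ has degree at most $L$ in $\omega$ and frequencies in $[2^{j-1},2^{j+1}]$ in $\theta$, then

$$T=2^{js}\int_XT(y)P_{j,y}Q_{j,y}\,dy. \tag{3.6}$$

Indeed, for fixed $z\in X$, the kernel $2^{js}P_{j,y}(z)$ reproduces the function $y\mapsto T(y)Q_{j,y}(z)$, and $Q_{j,z}(z)=1$.

Put $U_j(y)=2^{j/p'}\Lambda(V_{j,y})$. We claim that, for every $F\in L^p(B_1)$,

$$\Big(\sum_j2^{js}\int_X|U_j|^{p^*}dy\Big)^{1/p^*}\le C\|F\|_p, \tag{3.7}$$

with a supremum when $p^*=\infty$.

For $p=2$, write $\Lambda(Ye^{ik\theta})=\int u_kY\,d\omega$. Then (3.3) gives $\sum_{k\ge1}k^{1-s}\|u_k\|_2^2\le C\|F\|_2^2$. The $j$-th term in (3.7) is at most $C2^{j(1-s)}\sum_{k\asymp2^j}\|u_k\|_2^2$, so the claim follows.

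For $p=1,\infty$, note that $|D_t|^{s-1}$ is, up to sign, $\partial_t^{s-1}$ or its Hilbert transform. If a function has mean zero and decays rapidly together with its derivative, its Hilbert transform is $O((1+|t|)^{-2})$. By (3.1) and scaling,

$$\big||D_t|^{s-1}H_{V_{j,y}}(\omega,t)\big|\le C2^{j(s-1)}(1+2^j|\omega-\eta|)^{-A}(1+2^j|t-\cos\vartheta|)^{-2}.$$

Now (3.2) gives $|\Psi_{V_{j,y}}(x)|\le C(1+2^j|\eta\cdot x-\cos\vartheta|)^{-2}$ on $B_1$. This proves (3.7) for $p=1$ and $p=\infty$. Stein's theorem gives the remaining cases.

*Step 4: few diagonal entries are large.* Let $v_j(y)=2^{j/p'}\Lambda(P_{j,y}Q_{j,y})$. On each level $j\ge j_0$, divide $X$ into cells $I$ of diameter at most $C2^{-j}$ and measure comparable to $2^{-js}$. Let $y_I$ maximize $|v_j|$ on $\bar I$, and put $\lambda_I=v_j(y_I)$. We prove that

$$\|\lambda\|_{\ell^\sigma}\le Cn^{1/\sigma-1/p^*}\|F\|_p. \tag{3.8}$$

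For cells $I,I'$ of levels $j,j'$, set

$$\Gamma_{II'}=2^{(j+j')/(2p')}\Lambda(P_{j,y_I}Q_{j',y_{I'}}).$$

This matrix has diagonal $\lambda$, and rank at most $n$ by (3.5). Put

$$\varrho_I=(1+2^j\operatorname{dist}(y_I,\cdot))^{-1},\qquad z_I=2^{js}\int_X\varrho_I^{s+1}|U_j|\,dy.$$

On each level, $\sum_I\varrho_I^{s+1}\le C$. So (3.7) and Jensen's inequality give $\|z\|_{\ell^{p^*}}\le C\|F\|_p$.

If $j'\le j$, the products that define $\Gamma_{II'}$ and $\Gamma_{I'I}$ have degree at most $2^j$ and frequencies in $[2^{j-3},2^{j+3}]$. They are therefore reproduced by $2^{js}V_{j,y}$, and

$$|\Gamma_{II'}|+|\Gamma_{I'I}|\le C2^{-(j-j')/(2p')}\,2^{js}\int_X(\varrho_I\varrho_{I'})^A|U_j|\,dy. \tag{3.9}$$

In particular, $|\lambda_I|\le Cz_I$.

Given an integer $M\ge1$, split the cells into at most $CM^{s+1}$ classes so that, within each class, the levels are congruent modulo $M$ and the points of level $j$ are $M2^{-j}$-separated. Distinct cells of the same class and level satisfy $\varrho_I\varrho_{I'}\le C/M$. Since $p>1$, we also have $2^{-M/(2p')}\le CM^{-A}$. Summing (3.9) over the cells $I'\ne I$ in the class of $I$ with $j'\le j$, we obtain

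$$\sum_{I'}\big(|\Gamma_{II'}|+|\Gamma_{I'I}|\big)\le CM^{-A}z_I .$$

Take any set $\mathcal I$ of $2n$ cells from one class. The corresponding principal submatrix of $\Gamma$ has rank at most $n$. Apply the Eckart–Young theorem to its diagonal part, and then Hölder's inequality, recalling that $p^*\ge2$:

$$n\min_{I\in\mathcal I}|\lambda_I|^2\le\sum_{\substack{I,I'\in\mathcal I\\I\ne I'}}|\Gamma_{II'}|^2\le CM^{-2A}\sum_{I\in\mathcal I}z_I^2\le CM^{-2A}n^{1-2/p^*}\|F\|_p^2 .$$

Counting over all classes, we conclude that for every $M$,

$$\#\{I:|\lambda_I|>CM^{-A}n^{-1/p^*}\|F\|_p\}\le CM^{s+1}n .$$

Estimate the $Cn$ entries counted at $M=1$ by Hölder's inequality and $|\lambda_I|\le Cz_I$. Sum the others over $M=2,4,8,\dots$, with $A\sigma>s+1$. This gives (3.8).

*Step 5: recovering $F$.* Let $\Psi$ be a test function supported in $|x|<\varepsilon_0$. The smooth function $P=\frac12|\sin\theta|^{1-2a}\mathcal R\Psi(\omega,\cos\theta)$ satisfies $\Psi_P=\Psi$. Its $k$-th Fourier coefficient in $\theta$ is

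$$\frac1{2\pi}\int\Psi(x)h_k(\omega\cdot x)\,dx,\qquad h_k(t)=(1-t^2)^{-a}T_{|k|}(t).$$

The frequencies $k$ and $-k$ contribute equally to $\Lambda(P)$. Hence, as distributions on $|x|<\varepsilon_0$,

$$F(x)=\frac{\Lambda(h_0(\omega\cdot x))}{2\pi}+\sum_{j\ge0}\Lambda(T_{j,x}),\qquad T_{j,x}(\omega,\theta)=\frac1\pi\sum_{k\ge1}\hat\psi(2^{-j}k)^2h_k(\omega\cdot x)e^{ik\theta}.$$

On the complex disc $|t|\le1/2$ we have $|h_k|\le C2^k$, and only $k\le256L$ occurs in $T_{j,x}$. So on $|t|\le2\varepsilon_0$, the function $h_k$ differs from its Taylor polynomial of degree $L$ by at most $C2^k(4\varepsilon_0)^L\le C2^{-L}$.

For $j\ge j_0$, replace each $h_k$ by this polynomial, apply (3.6), and undo the replacement. By the first bound in (3.3), the error is at most $C2^{Cj}2^{-L}\|F\|_1$, which is summable in $j$. Thus

$$F(x)=F_*(x)+\sum_{j\ge j_0}2^{js}\int_Xv_j(y)\,2^{-j/p'}T_{j,x}(y)\,dy,$$

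where $F_*$ is holomorphic and bounded by $C\|F\|_1$ for $|x|<2\varepsilon_0$. In particular, $\|W(\chi F_*)\|_\sigma\le C\|F\|_1$.

For $y=(\eta,\vartheta)$, the function $x\mapsto2^{-j/p'}T_{j,x}(y)$ is the sum of two atoms with label $(j,\eta,\cos\vartheta)$. They are given by

$$a_0(t)=(1-t^2)^{-a},\qquad\Theta(t)=\pm\arccos t,\qquad\kappa(\theta)=\frac{2^{-j/p'}}{2\pi}\sum_{k\ge1}\hat\psi(2^{-j}k)^2e^{ik(\vartheta+\theta)}.$$

As $y$ ranges over a cell $I$, the label moves by $O(2^{-j})$ and $|v_j(y)|\le|\lambda_I|$. The pointwise bound of Lemma 2.1 therefore shows that the contribution of $I$ to $W(\chi F)$ has $L^\sigma(\mu)$ quasi-norm at most $C|\lambda_I|$. Since $\sigma\le1$,

$$\|W(\chi F)\|_\sigma^\sigma\le C\|F\|_1^\sigma+C\sum_I|\lambda_I|^\sigma .$$

Together with (3.8), this proves Theorem 3.1. ∎

## 4 Main Result and Its Proof

As in Ref.[4], the target function is defined in a neighbourhood of the set on which it is approximated. Let $\Omega\subset\mathbb R^s$ be open and $f\in W^{m,p}_{\rm loc}(\Omega)$. Below, $S$ ranges over the compact subsets of $\Omega$, $\chi$ over $C_c^\infty(\Omega)$, and $\nu$ over the multi-indices of length $m$.

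Write $f\in\mathcal A^\gamma_q$ if $(N^{\gamma-1/q}E_N(f;S))_N\in\ell^q$ for all $S$. For $q=\infty$ this means $E_N(f;S)=O(N^{-\gamma})$. The *approximation exponent* of $f$ is

$$\gamma_p(f)=\sup\{\gamma\ge0:f\in\mathcal A_\infty^\gamma\}.$$

We compare these notions with two that involve no networks. Write $f\in\mathcal W^{\tau,q}$ if $W(\chi D^\nu f)\in L^{\tau,q}(\mu)$ for all $\chi,\nu$. For $0<\sigma<1$, introduce the $K$-functional

$$K_\sigma(u;\chi,\nu)=\inf\big\{\|\chi D^\nu f-g\|_p+u\|Wg\|_\sigma:\ \operatorname{supp}g\subset\operatorname{supp}\chi\big\}.$$

Let $\delta_\sigma(f)$ be the supremum of those $\delta\in[0,1]$ for which $K_\sigma(u;\chi,\nu)=O(u^\delta)$ as $u\to0$, for all $\chi,\nu$.

**Theorem 4.1.** Assume (R), and let $1<p<\infty$, $\gamma>0$ and $0<q\le\infty$.

(i) *Inverse theorem.* If $f\in\mathcal A_q^\gamma$, then $f\in\mathcal W^{\tau,q}$ with $1/\tau=\gamma+1/p^*$. This also holds for $p=\infty$.

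(ii) *Direct theorem.* If $f\in\mathcal W^{\tau,q}$ with $1/\tau=\gamma+1/p_*$, where $\gamma>1/2$ if $p>2$, then $f\in\mathcal A_q^\gamma$.

(iii) *Exact exponent.* For every $f\in W^{m,p}_{\rm loc}(\Omega)$,

$$\gamma_p(f)=\lim_{\sigma\to0}\frac{\delta_\sigma(f)}\sigma .$$

(iv) *Sharpness.* The number $1/p^*$ in (i) cannot be increased. For $p\le2$, the number $1/p_*$ in (ii) cannot be decreased.

In particular, $\gamma_p(f)$ is the same for all activations satisfying (R), and for $p=2$,

$$\mathcal A^\gamma_q=\mathcal W^{\tau,q},\qquad1/\tau=\gamma+1/2,\qquad\text{for all }\gamma>0 .$$

Part (ii) and the inequality $\gamma_p(f)\ge\limsup_{\sigma\to0}\delta_\sigma(f)/\sigma$ require only (D).

**Proof.** (i) Given $\chi$, choose $S$ containing its support in the interior. Take $F_k\in\mathcal N_{2^k}$ with error at most $E_{2^k}(f;S)+2^{-k(\gamma+1)}$, and let $F_{-1}=0$. Put $G_k=D^\nu(F_k-F_{k-1})$ and $e_k=\|G_k\|_{L^p(S)}$. Then $(2^{k\gamma}e_k)\in\ell^q$.

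Choose $\sigma\le1$ with $\beta:=1/\sigma-1/p^*>\gamma$. By (R), Theorem 3.1 applies to $G_k$. Together with (2.2), it gives

$$\|W(\chi G_k)\|_{p^*}\le Ce_k,\qquad\|W(\chi G_k)\|_\sigma\le C2^{k\beta}e_k .$$

By the $J$-method of real interpolation (Ref.[24], Sections 3.11 and 5.3),

$$W(\chi D^\nu f)=\sum_kW(\chi G_k)\in(L^{p^*},L^\sigma)_{\gamma/\beta,\,q}=L^{\tau,q}.$$

(ii) Given $S$, take $\chi=1$ near $S$ and put $h_\nu=\chi D^\nu f$. By the definition of $J$, the distribution $\Delta^mJh-\sum_\nu\frac{m!}{\nu!}D^\nu h_\nu$ is smooth, where $\Delta$ is the Laplacian. Hence $\Delta^m(f-Jh)$ is smooth near $S$. By elliptic regularity, so is $f-Jh$. Now apply Lemma 2.2(a) to $f-Jh$ and Theorem 2.3 to $Jh$.

(iii) Keep the notation of (ii), and let $u=N^{-(1/\sigma-1/p_*)}$. Choose near-minimizers $g_\nu$ for $K_\sigma(u;\chi,\nu)$. Comparison with $g=0$ shows that they are bounded in $L^p$. The boundedness of $J$ and Theorem 2.3 with $\tau=q=\sigma$ give

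$$E_N(Jh;S)\le C\sum_\nu K_\sigma(u;\chi,\nu)+Cu .$$

Therefore $\gamma_p(f)\ge(1/\sigma-1/p_*)\delta_\sigma(f)$.

Conversely, let $0<\gamma<\gamma_p(f)$. Take $g=\chi D^\nu F$, where $F\in\mathcal N_N$ has error $O(N^{-\gamma})$ near the support of $\chi$. Theorem 3.1 gives

$$K_\sigma(u;\chi,\nu)\le CN^{-\gamma}+CuN^{1/\sigma}.$$

Choosing $N$ with $u\asymp N^{-\gamma-1/\sigma}$, we get $\delta_\sigma(f)\ge\gamma\sigma/(1+\gamma\sigma)$. Letting $\sigma\to0$ in the two inequalities proves (iii).

We record a consequence. Suppose that for all $\chi,\nu$ there are functions $g_k$ supported in $\operatorname{supp}\chi$ such that, with $\alpha,\beta>0$ and $c$ fixed,

$$\|\chi D^\nu f-g_k\|_p\le C2^{-k\alpha},\qquad\|Wg_k\|_\sigma\le C_\sigma2^{k(c+\beta/\sigma)}\quad(0<\sigma<1). \tag{4.1}$$

Then $\delta_\sigma(f)\ge\alpha/(\alpha+c+\beta/\sigma)$, and so $\gamma_p(f)\ge\alpha/\beta$.

(iv) We use two examples on $\Omega=\mathbb R^s$.

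*A lacunary ridge function.* Let $f$ depend only on $x_1$, with

$$h=\partial_1^mf=\sum_{k\ge1}2^{-k\gamma}\cos2^kx_1 .$$

By (2.1),

$$W(\chi\cos2^kx_1)(j,\omega,b)=\frac{2^{-j/p}}{4\pi}\sum_\pm\int\hat\psi(2^{-j}\rho)\,\hat\chi(\rho\omega\mp2^ke_1)\,e^{i\rho b}d\rho .$$

For $j\ne k$ this is $O(2^{-A(j+k)}(1+|b|)^{-A})$. For $j=k$ it is

$$O\big(2^{-j/p}(1+2^j\min_\pm|\omega\mp e_1|+|b|)^{-A}\big).$$

If $j=k$ and $|\omega-e_1|\le\varepsilon2^{-j}$, it equals

$$2^{-j/p}\Big(\cos(2^jb)\int\chi(b,x')\,dx'+O(\varepsilon)+o(1)\Big).$$

So for suitable $\chi$, we have $|W(\chi h)|\asymp2^{-j(\gamma+1/p)}$ on a set of measure comparable to $2^j$ in level $j$. These estimates show that $f\in\mathcal W^{\tau,\infty}$ for $1/\tau=\gamma+1/p$, and for no smaller $\tau$. The partial sums of $\chi h$ satisfy (4.1) with $\alpha=\gamma$ and $\beta=1$. Hence $\gamma_p(f)\ge\gamma$.

For the reverse inequality, apply to $h$ a difference of large fixed order $l$ with step $\pi2^{-k}$. It annihilates the frequencies above $2^k$, and those below $2^k$ contribute at most half the amplitude of the $k$-th term. The result therefore alternates in sign, with modulus at least $c2^{-k\gamma}$, on $c2^k$ subintervals of $[0,1]$ of length $c2^{-k}$.

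On each line parallel to $e_1$, the same difference of $\partial_1^mF$, for $F\in\mathcal N_N$, is rational of degree at most $CN$. If $2^k$ is a large multiple of $N$, it misses a fixed proportion of these signs. Thus $E_N(f;S)\ge cN^{-\gamma}$ on a large cube $S$, and $\gamma_p(f)=\gamma$. This proves that (i) is sharp for $p\ge2$ and that (ii) is sharp for $p\le2$.

*A point singularity.* Let $p\le2$ and $\lambda=(s-1)\gamma-s/p$. Take $f$ homogeneous of degree $m+\lambda$, smooth away from the origin, and not a polynomial. Put $h=D^\nu f$.

Cut $\chi h$ off smoothly at distance $2^{-k}$ from the origin to obtain $g_k$. The $L^p$ error is $O(2^{-k(s-1)\gamma})$. Moreover, $g_k=\sum_{i=0}^k2^{-i\lambda}\phi_i(2^ix)$, with the $\phi_i$ bounded in $C_c^\infty$, and

$$|W[\phi_i(2^i\,\cdot)](j,\omega,b)|\le C2^{-A(j-i)_+}(1+2^{\min(i,j)}|b|)^{-A}.$$

So (4.1) holds with $\alpha=(s-1)\gamma$ and $\beta=s-1$, which gives $\gamma_p(f)\ge\gamma$.

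Now choose $\nu$ so that $h$ is not a polynomial, and take $\chi=1$ near the origin. Away from the origin, $\hat h$ is smooth, not identically zero, and homogeneous of degree $-\lambda-s$. The difference $\widehat{\chi h}-\hat h$ decays rapidly at infinity. By (2.1),

$$W(\chi h)(j,\omega,2^{-j}b)=2^{-j(s-1)(\gamma+1/p')}\big(V(\omega,b)+o(1)\big)$$

with a continuous $V\not\equiv0$. This size is attained on a set of measure at least $c2^{j(s-1)}$. Hence $f\notin\mathcal W^{\tau,\infty}$ whenever $1/\tau>\gamma+1/p'$. So (i) is sharp for $p\le2$, and (i) also shows that $\gamma_p(f)=\gamma$. ∎

**Remark 4.2.** Suppose that the derivatives $D^\nu f$ belong locally to $Lip(\alpha)$ in $L^p$, as in Ref.[4]. Smoothing them at frequency $2^k$ and multiplying by $\chi$ gives (4.1) with $\beta=s$. Thus Theorem 4.1 contains the classical exponent $\alpha/s$. The two examples above, taken with $L^p$ smoothness $\alpha$, have the larger exact exponents $\alpha$ and $\alpha/(s-1)$.

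**Remark 4.3.** For $p<2$, part (iv) shows that the gap between (i) and (ii) cannot be closed within the scale $\mathcal W^{\tau,q}$. For $p>2$ we do not claim that (ii) is sharp. The case $p=1$ and approximation up to the boundary of $\Omega$ are not covered.
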